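\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\bA}{\mathbf A}
\newcommand{\bC}{\mathbf C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\co}{\operatorname{co}}
\newenvironment{stmt}[1]{\par\medskip\noindent\textbf{#1.}\ \slshape}{\par\medskip}

\begin{document}

\title{\bf Integrability of the Inverse Hessian in\\ Affine-Quadratic Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an affine-quadratic optimal control problem in $\R^n$ with smooth coercive data, the norm of the inverse Hessian of the cost at the optimal control is studied as a function of the initial pair $(t,x)$. The cost functional need not be convex. If the linearizations along optimal trajectories satisfy the Kalman rank condition with $\kappa$ blocks, this function is locally in weak $L^{2\kappa/(2\kappa-1)}$, and a sharp exponent is found for each small eigenvalue. Suppose next that optimal velocities grow at most linearly in the state. If the control matrix has rank $n$, then the value function is smooth for $t>0$ if and only if the function above is locally in $L^{\max\{n,5/2\}}$ there. The quasi-Riccati equation then has a classical solution for $t>0$. Without any rank condition, smoothness up to $t=0$ is equivalent to local $L^{1+3n/2}$ integrability up to $t=0$. Neither of these two exponents can be lowered.
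\end{abstract}

\section{Introduction.}

Let the state $X(\cdot)$ in $\R^n$ be governed by
\[
\dot X(s)=A(s,X(s))+B(s,X(s))u(s),\quad s\in[t,T],\qquad X(t)=x,\tag{1.1}
\]
and let a control $u(\cdot)\in L^2(t,T;\R^m)$ have the cost
\[
\begin{gathered}
J(t,x;u(\cdot))=\int_t^Tg(s,X(s),u(s))\,ds+G(X(T)),\\
g(s,x,u)=Q(s,x)+\ip{S(s,x)}{u}+\tfrac12\ip{R(s,x)u}{u}.
\end{gathered}\tag{1.2}
\]
Wang and Yong \cite{WY} call the following an affine-quadratic problem.

\medskip\noindent
{\bf Problem (AQ).} Given an initial pair $(t,x)\in[0,T)\times\R^n$, minimize $J(t,x;\cdot)$ over $L^2(t,T;\R^m)$.

\medskip
Write $V(t,x)$ for the infimum, and put $V(T,\cdot)=G$. Where $V$ is smooth, $P=V_x$ solves the {\it quasi-Riccati equation}
\[
P_t+P_xH_p(t,x,P)+H_x(t,x,P)=0,\qquad P(T,x)=G_x(x),\tag{1.3}
\]
in which $H$ is the minimized Hamiltonian. The optimal feedback is then $u=-R^{-1}(B^TP+S)$. The approach of \cite{WY} to (1.3) rests on the inequality
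\[
D_{uu}J(t,x;u^*(\cdot))\ge\delta I\tag{1.4}
\]
at optimal controls $u^*(\cdot)$, and much of that paper gives sufficient conditions for it. We ask two questions about (1.4). When no such condition is imposed, how large can the set of initial pairs violating (1.4) be? And how small must this set be, as $\delta\to0$, to force $V$ to be smooth?

Let $\lambda_1(t,x)\le\lambda_2(t,x)\le\cdots$ be the min-max values of the Hessian at the optimal control, which is unique for almost every $(t,x)$. Thus $1/\lambda_1=\|D_{uu}J^{-1}\|$. We assume throughout that the data are smooth and the cost is coercive; see (H1) below.

The answer to the first question depends on controllability indices. Suppose that along optimal trajectories the first $\kappa$ blocks of the Kalman matrix of the linearized system have rank at least $n-k+1$. Theorem 4.2 gives, on every compact set $K$,
\[
\big|\{(t,x)\in K:\lambda_k(t,x)<\delta\}\big|\le C\delta^{\,k+\frac1{2\kappa-1}}.
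\]
With the least such $\kappa$, the exponent is optimal for every controllable time-invariant linear system and every $k\le n$. When $\rank B=n$, it follows that $1/\lambda_1$ is always in $L^q_{\rm loc}$ for $q<2$.

For the second question we also assume that optimal velocities grow at most linearly in the state; see (H2). Our main result, Theorem 6.4, says that when $\rank B=n$,
\[
V\in C^\infty((0,T]\times\R^n)\quad\Longleftrightarrow\quad
1/\lambda_1\in L^{\max\{n,\,5/2\}}_{\rm loc}((0,T)\times\R^n).
\]
The exponent is optimal in every dimension. The exponent $5/2$ alone already prevents $P$ from jumping across a hypersurface. For arbitrary $B$, Theorem 5.2 shows that smoothness on the closed strip $[0,T]\times\R^n$ is equivalent to $1/\lambda_1\in L^{1+3n/2}$ on its compact subsets, and this exponent is optimal too. Both $B$ and $R$ may depend on $x$.

These criteria are global in time. The implicit function argument of \cite[Section 4]{WY} follows a single branch of critical points, and the optimal control may jump between branches at a time when (1.4) holds for every $x$ (Example 6.5). In our criteria uniqueness of optimal controls is a conclusion, although the hypothesis ignores null sets of initial pairs.

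Global classical solvability has mostly been derived from convexity. See You \cite{You} for linear-convex problems, Li and Yu \cite{LY} for their stochastic version, and Bansil and M\'esz\'aros \cite{BM} for convexity after a canonical transformation. Without convexity, Caroff and Frankowska \cite{CF} related conjugate points, matrix Riccati equations and smoothness of $V$. Cannarsa, Mennucci and Sinestrari \cite{CMS} proved rectifiability and dimension bounds for singular and conjugate sets; see also \cite{CS}. Bressan, Mazzola and Nguyen \cite{BMN1,BMN2} described these sets for generic terminal costs. Those works concern the set where the Hessian is exactly singular. Agrachev \cite{Ag} studied its spectrum along a fixed extremal. The closest precedent we know for Theorem 4.2 is the use of lower bounds on Jacobians of characteristics by Bianchini, De Lellis and Robyr \cite{BDR}, for uniformly convex Hamiltonians. We have not found the exponents above in the literature. Other borrowed ideas are credited where they are used.

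Section 2 fixes the hypotheses and recalls standard facts. Section 3 compares the Hessian with a Jacobian matrix. The first question is answered in Section 4. Sections 5 and 6 treat the second, for general $B$ and for $B$ of rank $n$, and end with an example showing sharpness. Section 7 lists what remains open.

\section{Preliminaries.}

Gradients are column vectors, $|E|$ is Lebesgue measure, and $\cH^d$ is Hausdorff measure. The positive constants $c,C$ may depend on the data and on the compact set or point under discussion. We write $f\asymp f'$ for $cf\le f'\le Cf$. The first hypothesis below is always in force.

\medskip
{\bf(H1)} The maps $A,B,Q,S,R,G$ are $C^\infty$ on a neighborhood of $[0,T]\times\R^n$, $R$ is symmetric, and for some $L,\rho>0$,
\[
|A|+|B|\le L(1+|x|),\qquad R\ge\rho I,\qquad g\ge\rho|u|^2-L,\qquad G\ge-L.
\]

{\bf(H2)} For some $L>0$, all optimal trajectories satisfy $|\dot X(s)|\le L(1+|X(s)|)$.

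\medskip
{\bf(H3)} $\rank B(t,x)=n$ for all $(t,x)$.

\medskip
Hypothesis (H2) holds if $B,R$ do not depend on $x$, $A_x,S_x$ are bounded, and $Q_x,G_x$ grow at most linearly. Indeed, comparison with the zero control gives $\|u\|+\sup|X|\le C(1+|x|)$ for an optimal pair. The adjoint equation then bounds the initial costate, and hence the initial velocity, by $C(1+|x|)$. This suffices because every point of an optimal trajectory is itself an initial pair. Similarly, (H2) holds if $A_x$ is bounded and $B,Q,S,R,G$ are bounded together with their first $x$-derivatives.

Put $\mathbf H(s,x,p,u)=\ip p{A+Bu}+g$. Its minimum over $u$ is $H(s,x,p)$, attained at $u=-R^{-1}(B^Tp+S)$, and
\[
H_p=\widetilde A-Mp,\qquad\widetilde A=A-BR^{-1}S,\qquad M=BR^{-1}B^T.
\]
We label the solutions of the optimality system by their terminal state $y$:
\[
\dot X=H_p(s,X,Y),\quad\dot Y=-H_x(s,X,Y),\qquad X(T)=y,\quad Y(T)=G_x(y).\tag{2.1}
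\]
Denote this extremal by $X(s,y),Y(s,y)$ and its control by $u(s,y)$. These maps are smooth on the relatively open set $\cD\subset[0,T]\times\R^n$ of pairs $(t,y)$ for which the solution exists on $[t,T]$. Define
\[
\Phi(t,y)=(t,X(t,y)),\qquad\widehat J(t,y)=J(t,X(t,y);u(\cdot,y)),\qquad
\cO=\{(t,y)\in\cD:\widehat J=V\circ\Phi\}.
\]
We call $y$ {\it optimal for} $(t,x)$ if $(t,y)\in\cO$ and $X(t,y)=x$. The set of the corresponding costates $Y(t,y)$ is denoted by $\cP(t,x)$. Different optimal $y$ give different costates, by uniqueness for the differential equations in (2.1).

\begin{stmt}{Proposition 2.1}
Let {\rm(H1)} hold.

{\rm(i)} Optimal controls for $(t,x)$ exist, and they are the controls $u(\cdot,y)$ with $y$ optimal for $(t,x)$. If $(t,y)\in\cO$, then $(s,y)\in\cO$ for $s\in[t,T]$.

{\rm(ii)} For compact $K\subset[0,T]\times\R^n$, the set $\cO_K=\cO\cap\Phi^{-1}(K)$ is compact.

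{\rm(iii)} Let $(t,y)$ range over a compact subset of $\cD$ and $x$ over a ball. For all large $a$,
\[
V(t,x)\le\widehat J(t,y)+\ip{Y(t,y)}{x-X(t,y)}+\tfrac a2|x-X(t,y)|^2.\tag{2.2}
\]
\end{stmt}

\begin{proof}
For $(t,x)\in K$, the controls that cost no more than the zero control are bounded in $L^2$. Their trajectories are bounded and equicontinuous. Part (i) follows from the direct method, the minimum principle and dynamic programming; compare \cite[Section 3]{WY}.

The coefficients of the linear adjoint equation are then bounded in $L^1$, so optimal costates are bounded as well. Hence any limit $(t,y)$ of points $(t_j,y_j)$ of the bounded set $\cO_K$ lies in $\cD$. Passing to the limit in $\widehat J(t_j,y_j)\le J(t_j,X(t_j,y_j);v)$, for each $v\in L^2(0,T;\R^m)$, proves (ii).

Finally, $x\mapsto J(t,x;u(\cdot,y))$ majorizes $V(t,\cdot)$, has gradient $Y(t,y)$ at $X(t,y)$, and has a locally bounded Hessian. This gives (iii).
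\end{proof}

Given a ball $\cB$ and a large $a$, it follows that
\[
U(t,x)=\tfrac a2|x|^2-V(t,x)\tag{2.3}
\]
is convex in $x\in\cB$, with subgradient $ax-p$ for each $p\in\co\cP(t,x)$. Consequently
\[
\ip{p_1-p_2}{x_1-x_2}\le a|x_1-x_2|^2,\qquad x_i\in\cB,\quad p_i\in\co\cP(t,x_i).\tag{2.4}
\]

Call $(t,x)$ {\it regular} if exactly one $y$ is optimal for it and $X_y(t,y)$ is invertible. Let $\Sigma$ be the set of all other points. Let $\Gamma\subset\Sigma$ consist of those having an optimal $y$ with $X_y(t,y)$ singular. Proposition 2.1(ii) and the inverse function theorem give the following familiar picture.

The sets $\Gamma$ and $\Sigma$ are closed and do not meet $\{t=T\}$. If $(t,y)\in\cO$ and $\Phi(t,y)$ is regular, then a neighborhood of $(t,y)$ lies in $\cO$. Off $\Sigma$, the function $V$ is smooth and $P=V_x$ satisfies $P(t,X(t,y))=Y(t,y)$, so $P$ solves (1.3). A point of $\Sigma\setminus\Gamma$ has finitely many optimal $y_1,\dots,y_N$, with $N\ge2$. Near that point, every optimal $y$ lies on one of the $N$ corresponding local inverses of $\Phi$. Thus $V$ is locally the minimum of $N$ smooth functions with distinct $x$-gradients. Together with Sard's theorem for $\Gamma$, this shows that $|\Sigma|=0$.

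\section{Small Eigenvalues of $D_{uu}J(t,x;u^*(\cdot))$.}

For $(t,y)\in\cO$ with $t<T$, let $\Lambda(t,y)=D_{uu}J(t,X(t,y);u(\cdot,y))$. This is a bounded nonnegative operator on $L^2(t,T;\R^m)$. Along the extremal put $\bA=\partial_x(A+Bu)$, $\bA_1=\mathbf H_{xx}$ and $\bC=\partial_x\mathbf H_u$. Differentiating the state and adjoint equations, as in \cite[Proposition 4.1]{WY}, gives
\[
\Lambda v=Rv+\bC\xi+B^T\eta,\qquad
\begin{cases}
\dot\xi=\bA\xi+Bv,&\xi(t)=0,\\
\dot\eta=-\bA^T\eta-\bA_1\xi-\bC^Tv,&\eta(T)=G_{xx}(y)\xi(T).
\end{cases}\tag{3.1}
\]
Set
\[
\lambda_k[t,y]=\inf_{\dim E=k}\ \max_{v\in E,\ \|v\|=1}\ip{\Lambda(t,y)v}v,
\]
and let $\lambda_k(t,x)$ be the infimum of $\lambda_k[t,y]$ over the $y$ that are optimal for $(t,x)$. Rescaling $[t,T]$ to a fixed interval shows that $\lambda_k$ is continuous off $\Sigma$, so it is measurable. Let $\sigma_1\le\dots\le\sigma_n$ be the singular values of $X_y(t,y)$. The next result is a quantitative form of Jacobi's criterion.

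\begin{stmt}{Proposition 3.1}
Let {\rm(H1)} hold and let $K$ be compact. Uniformly for $(t,y)\in\cO_K$ with $t<T$,
\[
\lambda_k[t,y]\asymp\sigma_k(t,y)\quad(1\le k\le n),\qquad\lambda_{n+1}[t,y]\ge c.
\]
\end{stmt}

\begin{proof}
For $\zeta\in\R^n$ put $(\xi_\zeta,\eta_\zeta,v_\zeta)=(X_y\zeta,Y_y\zeta,u_y\zeta)$. This triple solves the differential equations in (3.1), with
\[
Rv_\zeta+\bC\xi_\zeta+B^T\eta_\zeta=0,\qquad\xi_\zeta(T)=\zeta,\qquad\eta_\zeta(T)=G_{xx}(y)\zeta.
\]
Given $v$, substitute $v=R^{-1}(\Lambda v-\bC\xi-B^T\eta)$ in (3.1). The result is the linearization of (2.1) with a forcing term bounded by $C|\Lambda v|$. Take $\zeta=\xi(T)$. Gronwall's inequality, applied backward from $T$ and forward from $t$ respectively, gives
\begin{gather*}
|X_y(t,y)\zeta|+\|v-v_\zeta\|\le C\|\Lambda v\|,\tag{3.2}\\
\|v\|\le C\big(|\eta(t)|+\|\Lambda v\|\big).\tag{3.3}
\end{gather*}

Suppose $\lambda_k[t,y]<\delta$, with $\delta$ small. By the spectral theorem, $\|\Lambda v\|\le\delta\|v\|$ on some $k$-dimensional space. There (3.2) gives $\|v\|\le2\|v_\zeta\|\le C|\zeta|$. Hence $v\mapsto\zeta$ is injective, and $|X_y\zeta|\le C\delta|\zeta|$ on its range. So $k\le n$ and $\sigma_k\le C\delta$.

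Conversely, let $\zeta$ be arbitrary. The solution of (3.1) with $v=v_\zeta$ differs from $(\xi_\zeta,\eta_\zeta)$ by $O(|X_y(t,y)\zeta|)$. Therefore
\[
\|\Lambda v_\zeta\|\le C|X_y(t,y)\zeta|,\qquad|\zeta|\le C\big(|X_y(t,y)\zeta|+\|v_\zeta\|\big).
\]
Suppose $\sigma_k$ is small, and take a $k$-dimensional space on which $|X_y\zeta|\le\sigma_k|\zeta|$. On it, $|\zeta|\le C\|v_\zeta\|$ and $\|\Lambda v_\zeta\|\le C\sigma_k\|v_\zeta\|$. Hence $\lambda_k[t,y]\le C\sigma_k$. Since $\sigma_k$ and $\|\Lambda\|$ are bounded, it was enough to consider small values.
\end{proof}

Off $\Sigma$ we have $P_x=Y_yX_y^{-1}$, and $|X_y\zeta|+|Y_y\zeta|\asymp|\zeta|$. Therefore
\[
1+|P_x|\asymp1/\lambda_1\qquad\hbox{on }K\setminus\Sigma.\tag{3.4}
\]
All our results on $1/\lambda_1$ can thus be read as results on the absolutely continuous part of $V_{xx}$.

\section{Integrability of the Inverse Hessian.}

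Along an extremal define the Kalman blocks
\[
B_0(s,y)=B(s,X(s,y)),\qquad B_{j+1}=\bA B_j-\partial_sB_j.
\]
For integers $1\le k\le n$ and $\kappa\ge1$, consider the condition
\[
\rank(B_0,\dots,B_{\kappa-1})\ge n-k+1\qquad\hbox{on }\cO_K.\tag{4.1}
\]
We first show that the Hessian cannot be very degenerate if the trajectory has an optimal prolongation to earlier times. The power $2\kappa-1$ is the one known from short-time controllability Gramians \cite{Se}.

\begin{stmt}{Lemma 4.1}
Let {\rm(H1)} hold and let $K$ be compact. If {\rm(4.1)} holds, then
\[
\lambda_k[t_0+h,y]\ge ch^{2\kappa-1},\qquad(t_0,y)\in\cO_K,\quad0<h<T-t_0.\tag{4.2}
\]
If the data are real analytic on a neighborhood of $[0,T]\times\R^n$, then {\rm(4.2)} holds for all $k$ and some $\kappa=\kappa(K)$, without any rank condition.
\end{stmt}

\begin{proof}
We use an elementary fact. For a smooth function $f$ on $[t_0,t_0+h]$, with $h\le T$,
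\[
|f^{(\kappa)}|\le C,\quad\sum_{j<\kappa}|f^{(j)}(t_0)|\ge c
\quad\Longrightarrow\quad\int_{t_0}^{t_0+h}|f|^2ds\ge c'h^{2\kappa-1}.\tag{4.3}
\]
For small $h$ this follows from Taylor's formula and the equivalence of norms on polynomials of degree less than $\kappa$. For the remaining $h$ it follows by monotonicity.

Put $t=t_0+h$ and suppose $\lambda_k[t,y]<\delta$. We must show $h^{2\kappa-1}\le C\delta$, and may assume that $\delta$ is small. Take a $k$-dimensional space $E$ on which $\ip{\Lambda(t,y)v}v\le\delta\|v\|^2$. Extend its elements by zero to $[t_0,T]$, and let $\Lambda_0=\Lambda(t_0,y)$. In (3.1) for $\Lambda_0$ nothing changes on $[t,T]$, while on $[t_0,t]$,
\[
\xi=0,\qquad\dot\eta=-\bA^T\eta,\qquad\Lambda_0v=B^T\eta.
\]
Since $\Lambda_0\ge0$,
\[
\|\Lambda_0v\|^2\le\|\Lambda_0\|\ip{\Lambda_0v}v\le C\delta\|v\|^2,\qquad v\in E.\tag{4.4}
\]
By (3.3) at time $t_0$, we get $\|v\|\le C|\eta(t_0)|$ on $E$. The vectors $\eta(t_0)$ therefore fill a $k$-dimensional subspace of $\R^n$, and
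\[
\int_{t_0}^t|B^T\eta|^2ds\le C\delta|\eta(t_0)|^2.
\]
Assume (4.1). By compactness, the $(n-k+1)$-th largest singular value of the matrix in (4.1) is bounded below. So our subspace contains a unit vector $\eta(t_0)$ with $\sum_{j<\kappa}|B_j^T\eta(t_0)|\ge c$. The $j$-th derivative of $B^T\eta$ on $[t_0,t]$ is $(-1)^jB_j^T\eta$, and (4.3) gives the claim.

In the analytic case it suffices to take $k=1$. Let $v\in E$ have norm one and put $\zeta=\xi(T)$. By (3.2) and (4.4), $\|v-v_\zeta\|^2_{L^2(t_0,T)}\le C\delta$. Hence $\int_{t_0}^t|v_\zeta|^2ds\le C\delta$, and $(t_0,y,\zeta)$ lies in the compact set
\[
\big\{(t_0,y)\in\cO_K,\quad|\zeta|\le C,\quad\|v_\zeta\|_{L^2(t_0,T)}\ge\tfrac12\big\}.
\]
At each point of this set, $v_\zeta$ is a nonzero analytic function of $s$. The open sets $\{\sum_{j<\kappa}|v_\zeta^{(j)}(t_0)|>0\}$ increase with $\kappa$ and cover it. So for one $\kappa$ the sum has a positive lower bound there, and (4.3) applies to $v_\zeta$.
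\end{proof}

\begin{stmt}{Theorem 4.2}
Let {\rm(H1)} hold, let $K$ be compact, and assume {\rm(4.1)}. Then
\[
\big|\{(t,x)\in K:\lambda_k(t,x)<\delta\}\big|\le C\delta^{\,k+\frac1{2\kappa-1}},\qquad\delta>0.\tag{4.5}
\]
For real analytic data, {\rm(4.5)} holds with some $\kappa=\kappa(K)$ without assuming {\rm(4.1)}.
\end{stmt}

\begin{proof}
By Proposition 3.1, the set in question lies in $\Phi(E_\delta)$, where $E_\delta=\{(t,y)\in\cO_K:\sigma_k\le C\delta\}$. On $E_\delta$ we have $|\det X_y|\le C\delta^k$. Suppose $(t_0,y)$ and $(t,y)$ both lie in $E_\delta$, with $t_0<t<T$. Lemma 4.1 and Proposition 3.1 give $(t-t_0)^{2\kappa-1}\le C\delta$. By Fubini's theorem, $|E_\delta|\le C\delta^{1/(2\kappa-1)}$. The area formula now yields (4.5).
\end{proof}

For $k=1$, this says that $\|D_{uu}J^{-1}\|$ is in weak $L^{2\kappa/(2\kappa-1)}(K)$. The exponent is $2$ under (H3). It is $4/3$ for systems $\ddot w=f(w,\dot w)+u$. It is $2n/(2n-1)$ for controllable time-invariant linear systems with one input.

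\begin{stmt}{Proposition 4.3}
Let $\dot X=AX+Bu$ be controllable, with constant matrices $A,B$, and let $g=\frac12|u|^2$. Fix $k\le n$, and let $\kappa$ be the least integer with $\rank(B,\dots,A^{\kappa-1}B)\ge n-k+1$. There are a terminal cost $G$, for which {\rm(H1)--(H2)} hold, and a compact set $K$ such that for small $\delta$,
\[
\big|\{(t,x)\in K:\lambda_k(t,x)<\delta\}\big|\ge c\,\delta^{\,k+\frac1{2\kappa-1}}|\log\delta|^{-3k/2}.
\]
\end{stmt}

\begin{proof}
By the minimality of $\kappa$, there is a $k\times n$ matrix $\Pi$ of rank $k$ with $\Pi A^jB=0$ for $0\le j\le\kappa-2$. Put
\[
F_tu=\int_t^T\Pi e^{-sA}Bu(s)\,ds,\qquad N_t=F_tF_t^*.
\]
Controllability allows us to normalize $\Pi$ so that $N_0=I$. As $|\Pi e^{-sA}B|\le Cs^{\kappa-1}$, we have $0\le I-N_t\le Ct^{2\kappa-1}I$.

Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''(r)=2e^{-1/r^2}$. For $z\in\R^k$ put $\phi(z)=\sum_i\varphi(z_i)$, and take
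\[
G(y)=\phi(z)-\tfrac12|z|^2,\qquad z=\Pi e^{-TA}y.
\]
This function is smooth and bounded below, and it has a bounded Hessian. So (H1) and (H2) hold. With $\bar x=\Pi e^{-tA}x$, the terminal value of $z$ is $\bar x+F_tu$, and
\[
D_{uu}J=I-F_t^*F_t+F_t^*\phi_{zz}(z)F_t\ge0.
\]
Thus every critical control is optimal. For small $t$, the control $u=F_t^*(z-\phi_z(z))$ is critical, with terminal value $z$, when
\[
\bar x=N_t\big[(N_t^{-1}-I)z+\phi_z(z)\big].\tag{4.6}
\]

Let $t^{2\kappa-1}\le\delta$, and let $z$ range over the cube $\{z_i>0,\ \delta\le\varphi''(z_i)\le2\delta\}$. Its side is comparable to $|\log\delta|^{-3/2}$. Testing the Hessian on the range of $F_t^*$ gives $\lambda_k\le C\delta$. The bracket in (4.6) is the gradient of a function whose Hessian is at least $\delta I$ on the cube. So $z\mapsto\bar x$ is injective there, with Jacobian at least $c\delta^k$. Its image is close to $0$. The points $|x|\le1$ with $\bar x$ in this image therefore have measure at least $c\delta^k|\log\delta|^{-3k/2}$. Integrate in $t$ and rescale $\delta$.
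\end{proof}

\section{Quasi-Riccati Equation: The General Case.}

We now show that a singularity forces $\lambda_1$ to be small on a set of definite size. We start with a local description of the extremals, in Minty's coordinates for the graph of a subdifferential. The vanishing of the cubic term below is the necessary condition of \cite[Theorem 2.1]{BMN1}, written in these coordinates.

\begin{stmt}{Lemma 5.1}
Let {\rm(H1)} hold and let $(t^*,y^*)\in\cO$. For all large $a$, the variables $t$ and $z=aX(t,y)-Y(t,y)$ are coordinates near $(t^*,y^*)$, and $X=W_z$ for a smooth function $W(t,z)$. At the points of $\cO$ in this neighborhood, $W_{zz}\ge0$, the eigenvalues of $W_{zz}$ are comparable to $\lambda_1[t,y],\dots,\lambda_n[t,y]$, and
\[
W_{zzz}(e_1,e_2,e_3)=0\qquad\hbox{for all }e_1,e_2,e_3\in\ker W_{zz}.\tag{5.1}
\]
\end{stmt}

\begin{proof}
Extremal controls are critical points of $J$, so $\widehat J_y=X_y^TY$. Hence $X_y^TY_y$ is symmetric, and
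\[
(iX_y-Y_y)^*(iX_y-Y_y)=X_y^TX_y+Y_y^TY_y>0.
\]
The polynomial $a\mapsto\det(aX_y-Y_y)$ is therefore not identically zero, which gives the coordinates. The function $W=\widehat J+\ip Xz-\frac a2|X|^2$ satisfies $W_z=X$.

Inequality (2.2) reads $W(t,z)-\ip xz\ge-U(t,x)$. Equality holds at points of $\cO$ when $x=W_z(t,z)$. Each such point is thus a local minimizer of $W(t,\cdot)-\ip x\cdot$. It follows that $W_{zz}\ge0$ and that $W_{zzz}(e,e,e)=0$ for $e\in\ker W_{zz}$. Polarization gives (5.1). Finally, $W_{zz}=X_y(aX_y-Y_y)^{-1}$, and Proposition 3.1 gives the comparison of eigenvalues.
\end{proof}

The following notation goes with this lemma. Let $W^*_{zz}$ be the value of $W_{zz}$ at $(t^*,y^*)$, and let $\cN=\ker W^*_{zz}$. Split vectors as $d=d'+d''$, with $d'\perp\cN$ and $d''\in\cN$. For $t=t^*+h$, put $x_h=X(t,y^*)$ and $z_h=ax_h-Y(t,y^*)$. Since $|z_h-z_0|\le Ch$, Taylor's formula and (5.1) give, for small $h\ge0$ and $d$,
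\begin{gather*}
W_z(t,z_h+d)-x_h=W^*_{zz}d'+O(h|d|+|d|^2),\tag{5.2}\\
\ip{W_{zz}(t,z_h+d)e}e\le C(h+|d'|+|d|^2)|e|^2,\qquad e\in\cN.\tag{5.3}
\end{gather*}

\begin{stmt}{Theorem 5.2}
Let {\rm(H1)--(H2)} hold. The following are equivalent:

{\rm(a)} $1/\lambda_1\in L^{1+3n/2}(K)$ for every compact $K\subset[0,T]\times\R^n$;

{\rm(b)} $\Sigma=\emptyset$;

{\rm(c)} $V\in C^\infty([0,T]\times\R^n)$.

\noindent
In this case every initial pair has a unique optimal control, and $P=V_x$ solves {\rm(1.3)} on $[0,T]\times\R^n$.
\end{stmt}

\begin{proof}
Section 2 shows that (b) implies (c) and the last assertion. By (3.4), (c) implies (a). We assume $\Sigma\ne\emptyset$ and show that (a) fails.

{\it Step 1: a first singular point.} By (H2), the derivative of $\log(1+|X|^2)$ along an optimal trajectory is at most $3L$ in absolute value. The function $t-(6L)^{-1}\log(1+|x|^2)$ attains its maximum over the closed set $\Sigma$ at some $(t^*,x^*)$, where $t^*<T$. Subtract this maximum and call the result $\psi(t,x)$. Then $\psi(t^*,x^*)=0$, all points with $\psi>0$ are regular, and $\psi$ increases at rate at least $1/2$ along optimal trajectories.

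Let $y^*$ be optimal for $(t^*,x^*)$. For $y$ near $y^*$ and $t\ge t^*$, we claim that
\[
\psi(\Phi(t,y))>0\quad\Longrightarrow\quad(t,y)\in\cO.\tag{5.4}
\]
By continuous dependence, $s\mapsto\psi(\Phi(s,y))$ is increasing on $[t^*,T]$. So $\Phi(s,y)$ is regular for all $s\in[t,T]$. The set of $s\in[t,T]$ with $(s,y)\in\cO$ is then open and closed, and it contains $T$. This proves (5.4).

{\it Step 2: it is degenerate.} Suppose $X_y(t^*,y^*)$ is invertible. As $(t^*,x^*)\in\Sigma$, some $\bar y\ne y^*$ is also optimal. For $t$ slightly larger than $t^*$, the inverse function theorem gives $\Phi(t,\bar y)=\Phi(t,y)$ with $y$ near $y^*$. At this point $\psi>0$, so the point is regular. By (5.4), however, both $y$ and $\bar y$ are optimal for it. This contradiction shows that $k=\dim\cN\ge1$.

{\it Step 3: the integral diverges.} Fix a small $\varepsilon>0$. At time $t=t^*+h$, consider
\[
Z_h=\{z_h+d:\ |d'|\le\varepsilon h,\ |d''|\le\varepsilon\sqrt h\},\qquad|Z_h|=ch^{n-k/2}.
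\]
On $Z_h$, (5.2) gives $|W_z-x_h|\le C\varepsilon h$. Hence $\psi(t,W_z)\ge h/2-C\varepsilon h>0$. By (5.4), the points of $Z_h$ are optimal. Their images are regular, so $W_z(t,\cdot)$ is injective on $Z_h$.

By (5.3), $\lambda_1\le Ch$ there. Also $\det W_{zz}\ge c\lambda_1^k$, because $n-k$ eigenvalues stay away from zero. For $q=1+3n/2$ and small $h$, we obtain
\[
\int_{|x-x^*|\le1}\lambda_1(t^*+h,x)^{-q}dx\ge c\int_{Z_h}\lambda_1^{k-q}dz\ge ch^{n+k/2-q}\ge\frac ch.
\]
Integration in $h$ shows that (a) fails.
\end{proof}

In particular, suppose that the Hessian is invertible at every optimal control of every initial pair. Then $1/\lambda_1$ is locally bounded, by Propositions 2.1(ii) and 3.1. Under (H1)--(H2), uniqueness and smoothness follow.

\section{Quasi-Riccati Equation: The Case of Full Rank.}

In this section (H1)--(H3) hold. Thus $M$ is invertible, and (4.2) holds with $k=\kappa=1$. Let $\Sigma^+$ and $\Gamma^+$ be the parts of $\Sigma$ and $\Gamma$ in $\{t>0\}$. Write $\Gamma^+=\Gamma_1\cup\dots\cup\Gamma_n$, where
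\[
\Gamma_k=\{\Phi(t,y):(t,y)\in\cO,\ t>0,\ \dim\ker X_y(t,y)=k\}.
\]
Theorem 5.2 used a single degenerate point. To lower the exponent we use all of them. The main estimate is the following. Its difficulty is that nearby extremals need no longer be optimal.

\begin{stmt}{Lemma 6.1}
For every $(t^*,x^*)\in\Gamma_1$,
\[
\liminf_{r\to0}\ r^{1-n}\int_{|(t,x)-(t^*,x^*)|<r}\lambda_1(t,x)^{-5/2}\,dt\,dx>0.
\]
\end{stmt}

\begin{proof}
Choose an optimal $y^*$ with $\dim\cN=1$, and use the notation following Lemma 5.1. Take $a$ so large that $U$ is convex on a ball around $x^*$. Let $t=t^*+h$, with $h$ small.

{\it Step 1.} We claim that
\[
0\le\beta(b):=U(t,x_h+b)-U(t,x_h)-\ip{z_h}b\le C_1|b|^2/h,\qquad|b|\le h.\tag{6.1}
\]
The lower bound is the subgradient inequality. By (H3), the Lagrangian $\min\{g(s,x,u):A+Bu=v\}$ is smooth in $(s,x,v)$. Let $\mathcal A(b)$ be its integral over $[t^*,t]$ along the path $X(s,y^*)+(s-t^*)b/h$. These paths have bounded velocities for $|b|\le h$, so $|\mathcal A_{bb}|\le C/h$. Dynamic programming gives
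\[
\mathcal A(b)+V(t,x_h+b)\ge V(t^*,x^*)=\mathcal A(0)+V(t,x_h).
\]
Consequently
\[
\beta(b)\le\mathcal A(b)-\mathcal A(0)+\ip{ax_h-z_h}b+\tfrac a2|b|^2.
\]
The right side is nonnegative, vanishes at $0$, and has Hessian bounded by $C/h$. This proves (6.1).

{\it Step 2.} For a small $\varepsilon>0$, independent of $h$, consider the vectors $b$ with
\[
|b|\le\varepsilon h,\qquad|b''|\le h^{3/2}.\tag{6.2}
\]
Let $y$ be any optimal terminal state for $(t,x_h+b)$, and put $d=a(x_h+b)-Y(t,y)-z_h$. This vector is uniformly bounded, and it is a subgradient of $\beta$ at $b$. Fix $\theta>0$ so small that $\theta|d|\le1$ and $C_1\theta\le1/2$. By (6.1),
\[
C_1\theta^2h|d|^2\ge\beta(\theta hd)\ge\ip d{\theta hd-b},
\]
and hence
\[
\tfrac\theta2\,h|d|^2\le\ip db.\tag{6.3}
\]
In particular $|d|\le C\varepsilon$. The states and costates of $y$ and $y^*$ at time $t$ are therefore close, and so $y$ is close to $y^*$. Thus $(t,y)$ lies in the coordinate neighborhood of Lemma 5.1, with coordinate $z_h+d$.

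Now (5.2) gives $|d'|\le C(h+|d|^2)$. Inserting this and (6.2) into (6.3), we get
\[
\tfrac\theta2\,h|d|^2\le|d|h^{3/2}+C\varepsilon h(h+|d|^2).
\]
For small $\varepsilon$ it follows that $|d|\le C\sqrt h$, and then $|d'|\le Ch$. By (5.3), $\lambda_1(t,x_h+b)\le Ch$.

{\it Step 3.} For small $h$, the set (6.2) has measure at least $ch^{n+1/2}$. Also $|x_h+b-x^*|\le Ch$. The integral in the lemma is therefore at least
\[
c\int_0^{cr}h^{n+1/2}h^{-5/2}\,dh.
\]
This is a positive multiple of $r^{n-1}$ if $n\ge2$, and it is infinite if $n=1$.
\end{proof}

Two auxiliary lemmas connect this estimate with $\Sigma^+$. The first uses Sard's theorem in the manner of \cite{CMS}. We need the following form \cite[3.4.3]{Fe}: a $C^\infty$ map sends the set where its rank is at most $\nu$ to a set of Hausdorff dimension at most $\nu$.

\begin{stmt}{Lemma 6.2}
$\cH^{n-1}(\Gamma_k)=0$ for $k\ge2$.
\end{stmt}

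\begin{proof}
Work in the coordinates of Lemma 5.1, near a point $(t^*,y^*)\in\cO$ of corank $k$ with $t^*>0$. Let $\chi(t,z)$ be the sum of the $k$ smallest eigenvalues of $W_{zz}$. These are separated from the other eigenvalues, so $\chi$ is smooth. By Lemma 4.1, $\chi(t^*+h,z_h)\ge ch$. Hence $\{\chi=0\}$ is locally a smooth manifold of dimension $n$.

It contains all nearby points of $\cO$ of corank $k$. At such a point, let $e_1,\dots,e_k$ be an orthonormal basis of $\ker W_{zz}$. For $e$ in this kernel, (5.1) gives
\[
\ip{\chi_z}e=\sum_iW_{zzz}(e_i,e_i,e)=0.
\]
So $\{0\}\times\ker W_{zz}$ is tangent to the manifold. The restriction of $(t,z)\mapsto(t,W_z)$ to the manifold thus has rank at most $n-k$ at these points. A countable covering shows that $\Gamma_k$ has dimension at most $n-k$.
\end{proof}

The second lemma uses the generalized characteristics of \cite{AC} and their contraction property for quadratic Hamiltonians; compare \cite{CY}. We follow them toward the terminal time, by means of the viability theorem \cite[Theorem 3.3.2]{Au}. It states the following. Let $\cS$ be a locally compact subset of a Euclidean space, and let $\mathcal F$ be upper semicontinuous with nonempty compact convex values. If $\mathcal F(w)$ meets the contingent cone of $\cS$ at every $w\in\cS$, then from every point of $\cS$ some solution of $\dot w\in\mathcal F(w)$ stays in $\cS$ for a positive time.

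\begin{stmt}{Lemma 6.3}
If $\cH^{n-1}(\Gamma^+)=0$, then $\Sigma^+=\Gamma^+$.
\end{stmt}

\begin{proof}
The set $\cS=\Sigma^+\setminus\Gamma^+$ is locally compact. Suppose it is not empty. Let $(t,x)\in\cS$ have the optimal terminal states $y_1,\dots,y_N$. Their initial velocities $v_i=\widetilde A-MY(t,y_i)$ are distinct.

For small $h>0$, put $x_i=X(t+h,y_i)$. Any optimal control for $(t+h,x_i)$, preceded by $u(\cdot,y_i)$ on $[t,t+h]$, is optimal for $(t,x)$. It has initial velocity $v_i$, so it equals $u(\cdot,y_i)$. Hence $(t+h,x_i)$ is regular and belongs to the $i$-th local inverse of $\Phi$. Along a segment of regular points this index cannot change. Therefore the segment $[x_1,x_2]$, and each of its small translates, meets $\cS$ at time $t+h$.

This has two consequences. First, projection along $x_1-x_2$ shows that a bounded part $E$ of some time slice $\cS\cap\{t=t_0\}$ has
\[
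\cH^{n-1}(E)>0.\tag{6.4}
\]
Second, letting $h\to0$ shows that the contingent cone of $\cS$ at $(t,x)$ contains $(1,v)$ for some $v\in[v_1,v_2]$.

By Proposition 2.1(ii), the map $\mathcal F=\{1\}\times(\widetilde A-M\co\cP)$ is upper semicontinuous. The viability theorem gives, from each point of $E$, a curve $\gamma$ with graph in $\cS$ and
\[
\dot\gamma=\widetilde A(s,\gamma)-M(s,\gamma)p,\qquad p\in\co\cP(s,\gamma).
\]
Extend it maximally. By (H2), these curves are uniformly bounded and uniformly Lipschitz. Each has an endpoint in the closed set $\Sigma$, and by maximality this endpoint lies in $\Gamma^+$.

Let $\gamma_1,\gamma_2$ be two such curves, ending at times $t_1\le t_2$, and put $\Delta=\gamma_1-\gamma_2$. Then $\dot\Delta=-M(s,\gamma_1)(p_1-p_2)+O(|\Delta|)$. By (2.4),
\[
\frac d{ds}\ip{M(s,\gamma_1)^{-1}\Delta}\Delta\ge-2\ip{p_1-p_2}\Delta-C|\Delta|^2\ge-C'|\Delta|^2.
\]
Gronwall's inequality yields
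\[
|\Delta(t_0)|\le C|\Delta(t_1)|\le C'\big(|\gamma_1(t_1)-\gamma_2(t_2)|+|t_1-t_2|\big).
\]
The starting point is thus a Lipschitz function of the endpoint. So $E$ is a Lipschitz image of a subset of $\Gamma^+$, which contradicts (6.4).
\end{proof}

\begin{stmt}{Theorem 6.4}
Let {\rm(H1)--(H3)} hold.

{\rm(i)} If $1/\lambda_1\in L^q_{\rm loc}((0,T)\times\R^n)$ for some $q\ge5/2$, then $\cH^{n-1}(\Sigma^+)=0$ and $V_x\in W^{1,q}_{\rm loc}((0,T)\times\R^n)$.

{\rm(ii)} The following are equivalent:

\quad{\rm(a)} $1/\lambda_1\in L^{\max\{n,5/2\}}_{\rm loc}((0,T)\times\R^n)$;

\quad{\rm(b)} $\Sigma^+=\emptyset$;

\quad{\rm(c)} $V\in C^\infty((0,T]\times\R^n)$.

\noindent
In this case every initial pair with $t>0$ has a unique optimal control, and $P=V_x$ solves {\rm(1.3)} on $(0,T]\times\R^n$.
\end{stmt}

\begin{proof}
(i) We use a density argument, as in the partial regularity theory of \cite{CKN}. If $f$ is locally integrable on an open subset of $\R^{n+1}$, then
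\[
r^{1-n}\int_{|w-w_0|<r}|f(w)|\,dw\to0\qquad(r\to0)
\]
for $\cH^{n-1}$-almost every $w_0$ \cite[Section 2.4.3]{EG}. Take $f=\lambda_1^{-5/2}$. Lemma 6.1 then gives $\cH^{n-1}(\Gamma_1)=0$. By Lemmas 6.2 and 6.3, $\Sigma^+=\Gamma^+$, and this set is $\cH^{n-1}$-null.

In particular, almost every line parallel to a coordinate axis misses $\Sigma^+$. Off $\Sigma^+$, the map $P$ is smooth. It is bounded on bounded sets, and $|P_t|+|P_x|\le C/\lambda_1$ by (1.3) and (3.4). The characterization of Sobolev functions by absolute continuity on lines gives $P\in W^{1,q}_{\rm loc}$.

(ii) As before, only the implication from (a) to (b) needs proof. By (i), $P(t,\cdot)\in W^{1,n}_{\rm loc}(\R^n)$ for almost every $t$. Fix such a $t$ and any $x$. As $r\downarrow0$, the convex functions
\[
U_r(b)=\frac{U(t,x+rb)-U(t,x)}r
\]
converge locally uniformly to the directional derivative of $U(t,\cdot)$ at $x$. Moreover,
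\[
\int_{|b|<1}|D^2U_r|^n\,db=\int_{|x'-x|<r}|U_{xx}(t,x')|^n\,dx'\to0.
\]
The limit is therefore linear, and $U(t,\cdot)$ has only one subgradient at $x$. So exactly one $y=y(x)$ is optimal for $(t,x)$.

The map $x\mapsto y(x)$ is continuous by Proposition 2.1(ii). It is injective because $x=X(t,y(x))$. It is proper because (H2) gives $1+|x|\le e^{LT}(1+|y(x)|)$. Its image is thus closed, and open by invariance of domain. Hence $(t,y)\in\cO$ for every $y\in\R^n$.

Lemma 4.1 now gives $\lambda_1[s,y]>0$ for all $y$ and all $s\in(t,T)$. Since $t$ can be arbitrarily small, $\Gamma^+=\emptyset$. As $\Sigma^+=\Gamma^+$, this proves (b).
\end{proof}

One family of problems shows that none of the exponents in Theorems 5.2 and 6.4 can be lowered.

\medskip\noindent
{\bf Example 6.5.} Fix $1\le j\le n$, and write $\bar y=(y_1,\dots,y_j)$ and $r=|\bar y|$. Take
\[
\dot X=u,\qquad g=\tfrac12|u|^2,\qquad G(y)=e^{-r^2/2}.
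\]
Hypotheses (H1)--(H3) hold. The extremals are $X(t,y)=y+(T-t)G_x(y)$, so
\[
\bar x=\mu\bar y,\qquad\mu=1-(T-t)e^{-r^2/2}.
\]
An optimal $y$ minimizes $|x-y|^2/(2(T-t))+G(y)$. If $\bar x\ne0$, comparison of $\bar y$ with $-\bar y$ shows that $\mu>0$. This determines $y$, because $r\mapsto\mu r$ is strictly increasing on the interval where $\mu>0$. If $\bar x=0$ and $T-t>1$, then $\bar y=0$ is not a minimizer, and by symmetry the optimal control is not unique.

The symmetric matrix $X_y$ has the eigenvalue $\mu$ with multiplicity $j-1$, the eigenvalue $\mu+(1-\mu)r^2$ once, and the eigenvalue $1$ with multiplicity $n-j$. By Proposition 3.1, local integrability of $\lambda_1^{-q}$ is equivalent to that of $\sigma_1^{-q}\det X_y$ over bounded parts of $\{\mu>0\}$. We may use $\mu$ in place of $t$ as a variable.

(a) Let $T=2$ and $j=1$. The relevant integral is $\iint(\mu+r^2)^{1-q}\,d\mu\,dr$, which is finite for $q<5/2$. Yet $P$ jumps across $\{x_1=0\}$ for $t<1$. At each such time all optimal controls have an invertible Hessian, because optimal $y$ satisfy $\mu\ge0$ and $r^2\ge2\log(2-t)$.

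(b) Let $T=2$ and $j=n\ge2$. The integrand is at most $C\mu^{n-1-q}$, so the integral is finite for $q<n$. Yet for $t<1$ the pair $(t,0)$ has a whole sphere of optimal controls.

(c) Let $T=1$ and $j=n$. On bounded sets all eigenvalues are comparable to $t+r^2$. The integral $\iint(t+r^2)^{n-q}r^{n-1}\,dr\,dt$ is finite for $q<1+3n/2$. Yet $(0,0)\in\Gamma$.

\section{Concluding Remarks.}

Under (H1)--(H3), the integrability of $\|D_{uu}J^{-1}\|$ has three thresholds. Local $L^q$ integrability is automatic for $q<2$. From $q=5/2$ on, it makes the optimal feedback a Sobolev function for $t>0$. From $q=\max\{n,5/2\}$ on, it makes the feedback smooth there. We have not settled the following questions.

\medskip
(i) Without (H3), what is the least exponent that forces smoothness for $t>0$? Theorem 5.2, applied on the intervals $[t_0,T]$, and Example 6.5 place it between $\max\{n,5/2\}$ and $1+3n/2$. These numbers agree only for $n=1$. Example 6.5(c) does not decide the matter, since its singularity occurs at $t=0$.

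\medskip
(ii) How do the thresholds change for data of finite smoothness, such as the $C^2$ data of \cite{WY}? Estimate (5.3) uses four derivatives of $W$, and Lemma 6.2 relies on Sard's theorem.

\end{document}
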